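\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}

\title{Optimal Bicriteria Approximation for\\ Facility Location with Fair Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Facility Location with Fair Outliers}, the clients are divided into
arbitrarily many groups, and each group has its own budget of clients that may
be left unserved. Dabas, Khuller and Rivkin showed that exceeding every budget
by a factor $1+\eps$ permits an $O(1/\eps)$-approximation. With the best
possible facility location subroutine, their analysis gives the factor
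$1.463\ldots\cdot(1+1/\eps)$ on both the opening cost and the connection cost.

We determine the optimal factor for every $\eps\le1$: it is exactly $1+1/\eps$.
A deterministic greedy algorithm, which solves no linear program, pays at most
$1+1/\eps$ times the opening cost plus twice the connection cost of any
fractional solution. Under the Unique Games Conjecture, every smaller
approximation factor is NP-hard to achieve. If the enlarged budgets are rounded
up to integers, LP rounding attains $1+1/\eps$ for all $\eps\le1.91$. For
$\eps\le0.48$ it also lowers the connection factor to $1+2e^{-1-1/\eps}$, so that
both factors are optimal at once.
\end{abstract}

\section{Introduction}

In the \emph{facility location} problem we open some facilities, pay their
opening costs, and connect each client to its nearest open facility at a cost
equal to the distance. A few remote clients can dominate this objective.
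Charikar et al.~\cite{CKMN} therefore allowed a given number of clients to be
discarded as outliers. When the clients come from several communities, however,
a single outlier budget may be spent almost entirely on one of
them~\cite{AEPR}. The following model prevents this by giving each community a
separate budget.

\begin{definition}[Facility Location with Fair Outliers]
The input consists of a set $\cF$ of $m\ge1$ facilities with opening costs
$f_i\ge0$ and a set $C$ of $n$ clients. They lie in a metric space with distance
$d$ and may share locations. The clients are partitioned into groups
$C_1,\dots,C_\omega$ with integer budgets $\ell_1,\dots,\ell_\omega\ge0$. A
solution opens a set $S\subseteq\cF$ and discards a set $C'\subseteq C$ of
outliers. Its cost is
\[
\sum_{i\in S}f_i+\sum_{j\in C\setminus C'}d(j,S).
\]
We write $\OPT$ for the least cost of a solution with $|C'\cap C_g|\le\ell_g$
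for all $g$.
\end{definition}

When $\omega$ is part of the input, the best approximation factor is
$\Theta(\log\omega)$ unless $\mathrm{P}=\mathrm{NP}$~\cite{IV}. Dabas, Khuller
and Rivkin~\cite{DKR} removed the dependence on $\omega$ by slightly exceeding
the budgets, while still comparing the cost with $\OPT$. This paper asks how
much cost a given excess must incur.

\subsection{Our Contributions}

The main theorem of~\cite{DKR} gives, for a parameter $\eta$, cost at most
$(\alpha/\eta)\OPT$ with at most $\ell_g/(1-\eta)$ outliers in group $g$. For
$\eta\le1/2$ this is at most $(1+2\eta)\ell_g$, which is the form stated there.
Here $\alpha$ is any approximation factor for ordinary facility location
relative to its LP. The best value is $\alpha_*=1.463\ldots$~\cite{GK,HMM}.
Writing the violation as $1+\eps$, the resulting factor is
$\alpha_*(1+1/\eps)$, and $\eta\le1/2$ corresponds to $\eps\le1$. We know of no
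better earlier guarantee that is independent of $\omega$.

For a feasible solution $\rho$ of the standard LP (Section~\ref{sec:greedy}),
let $F(\rho)$ be its opening cost and $D(\rho)$ its connection cost. Throughout,
$\eps$ and the input numbers are rational. Our first result removes the factor
$\alpha_*$ from the opening cost and makes the connection factor independent
of $\eps$.

\begin{theorem}\label{thm:main}
For every $\eps>0$ and any number of groups, a deterministic combinatorial
algorithm finds in polynomial time a solution with at most $(1+\eps)\ell_g$
outliers in each group $g$, whose cost is at most
\[
(1+1/\eps)\,F(\rho)+2\,D(\rho)
\]
for every feasible LP solution $\rho$. In particular, for $\eps\le1$ its cost is
at most $(1+1/\eps)\OPT$.
\end{theorem}

The algorithm is close to the greedy heuristic GDF-F, which was evaluated
experimentally in~\cite{DKR} without a guarantee. It differs in two ways. The
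opening costs are multiplied by $1+1/\eps$, and the clients of a group that has
met its quota keep their offers. The same algorithm gives a
$\max\{2,\,1+\max_g\ell_g\}$-approximation with no violation at all.

Our second result is sharper when $(1+\eps)\ell_g$ may be rounded up to an
integer. This rounding allows at most one more outlier per group.

\begin{theorem}\label{thm:lp}
For every $\eps>0$ and any number of groups, a deterministic polynomial time
algorithm rounds a given rational feasible LP solution $\rho$ to a solution with
at most $\lceil(1+\eps)\ell_g\rceil$ outliers in each group $g$. Its cost is at
most
\begin{enumerate}
\item[(a)] $(1+1/\eps)\,F(\rho)+(1+2e^{-1-1/\eps})\,D(\rho)$ if $\eps\le0.48$;
\item[(b)] $\max\{1+1/\eps,\ 1.523\}\cdot(F(\rho)+D(\rho))$ for every $\eps$.
\end{enumerate}
\end{theorem}

We complement the algorithms with a matching lower bound.

\begin{theorem}\label{thm:hard}
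Assume the Unique Games Conjecture, and fix $\eps,\delta>0$. It is NP-hard to
find a solution of cost at most $(1+1/\eps-\delta)\OPT$ with at most
$\lceil(1+\eps)\ell_g\rceil$ outliers in each group $g$.
\end{theorem}

A proof of the conjecture appears in a recent preprint~\cite{UG}. Without the
conjecture, we also show that violation $1+\eps$ with factor
$\lceil1/\eps\rceil-1-\delta$ is NP-hard for $\eps<1/2$.

Thus $1+1/\eps$ is the exact threshold for all $\eps\le1$, and for all
$\eps\le1.91$ when the budgets are rounded up. Neither coefficient in
Theorem~\ref{thm:lp}(a) can be lowered while keeping the other. For the first,
the cheap solutions in the proof of Theorem~\ref{thm:hard} have no connection
cost. For the second, zero budgets give ordinary facility location, where an
opening factor $\gamma$ forces a connection factor of at least $1+2e^{-\gamma}$
unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$~\cite{JMS}.
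We leave open the threshold for $\eps>1$ without rounding up. With rounding up,
it remains open only when $1+1/\eps<1.523$, where it lies between $\alpha_*$
and $1.523$.

\subsection{Organization of the paper}
Section~\ref{sec:related} describes earlier work and the ideas we take from it.
Section~\ref{sec:greedy} proves Theorem~\ref{thm:main}, using no external
results. Section~\ref{sec:lp} proves Theorem~\ref{thm:lp}. The lower bounds are
in Appendix~\ref{sec:lb}.

\section{Related Work}\label{sec:related}

\emph{\textbf{Facility Location:}} Our greedy algorithm builds on that of Jain
et al.~\cite{JMS,JMMSV}. Byrka and Lewandowski~\cite{BL} analyzed it when each
client stops raising its offer at a prescribed penalty. Lemma~\ref{lem:star} is
the corresponding inequality for our stopping rule, and its proof uses their
auxiliary times and weights. The rounding in Section~\ref{sec:bundle} is the
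clustered rounding of Chudak and Shmoys~\cite{CS} and Byrka and
Aardal~\cite{BA}. Lemma~\ref{lem:backup} and the decomposition into step
functions adapt the analyses of~\cite{BA} and Li~\cite{Li} to partially served
clients. Hajiaghayi, Mahdian and Mirrokni~\cite{HMM}, building on~\cite{OAI},
recently matched the lower bound $\alpha_*$ of Guha and Khuller~\cite{GK}. We
use one of their theorems, for Theorem~\ref{thm:lp}(b) only.

\medskip\noindent
\emph{\textbf{Clustering with Outliers:}} For one group and no violation,
Charikar et al.~\cite{CKMN} gave a $3$-approximation by stopping a dual ascent
once enough clients are served. The factor was improved to $2$ in~\cite{JMMSV}
and to $1.52$ by Luo~\cite{Luo}. These algorithms guess expensive facilities in
order to pay for the last opening, which may overshoot the quota. With many
groups, each group can have such an opening. We pay for these openings out of
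the slack in the budgets (Lemma~\ref{lem:cost}).

\medskip\noindent
\emph{\textbf{Fairness for Outliers:}} Inamdar and Varadarajan~\cite{IV} gave an
$O(\log\omega)$-approximation without violation. Bajpai, Chekuri and
Kulkarni~\cite{BCK} obtained a factor of about $3.94$ for constant $\omega$. The
$k$-median version is studied in~\cite{AEPR,DKR}. Candogan and Feng~\cite{CF}
consider customers who can be served at any one of $K$ locations. This is the
special case $|C_g|=K$, $\ell_g=K-1$ with no violation. They give a greedy
algorithm with the optimal ratio, in which a served customer continues to bid
from its other locations, and they derive factor-$K$ hardness from hypergraph
vertex cover. We claim nothing new for that case. Our hardness proof uses the
same kind of instance, combined with a stronger theorem of Bansal and
Khot~\cite{BK}.

\section{Facility Location with Fair Outliers}\label{sec:greedy}

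In the standard relaxation, $y_i$ is the extent to which facility $i$ is open,
$x_{ij}$ the extent to which it serves client $j$, and $z_j$ the extent to which
$j$ is an outlier. A solution $\rho=\langle x,y,z\rangle$ with entries in
$[0,1]$ is feasible if
\begin{align}
\sum_{i\in\cF}x_{ij}+z_j&=1 &&\forall j\in C,\label{lp1}\\
x_{ij}&\le y_i &&\forall i\in\cF,\ j\in C,\label{lp2}\\
\sum_{j\in C_g}z_j&\le\ell_g &&\forall g\in[\omega].\label{lp3}
\end{align}
The objective is $F(\rho)+D(\rho)$, where $F(\rho)=\sum_if_iy_i$ and
$D(\rho)=\sum_{i,j}d_{ij}x_{ij}$. Its minimum is at most $\OPT$.

Suppose that we may leave $L\ge\ell$ outliers in a group with budget $\ell$.
Consider, as in~\cite{DKR}, one facility of unit cost with $L+1$ clients at its
location. We must open the facility, whereas the LP pays only
$(L+1-\ell)/(L+1)$. The next theorem shows that this example is the worst case
for the opening cost.

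\begin{theorem}\label{thm:general}
Let $L_g\ge\ell_g$ be integers, and let $\lambda$ be a rational number with
\begin{equation}\label{eq:lambda}
\lambda\ge\frac{L_g+1}{L_g+1-\ell_g}\qquad\text{for all }g.
\end{equation}
A deterministic polynomial time algorithm finds a solution with at most $L_g$
outliers in each group $g$ and cost at most $\lambda F(\rho)+2D(\rho)$ for every
feasible $\rho$.
\end{theorem}

Theorem~\ref{thm:main} is the case $L_g=\lfloor(1+\eps)\ell_g\rfloor$ and
$\lambda=1+1/\eps$. Indeed, then $\ell_g/(L_g+1)<1/(1+\eps)$, which gives
\eqref{eq:lambda}. The choice $L_g=\ell_g$ and $\lambda=1+\max_g\ell_g$ gives
the guarantee without violation.

\subsection{Our Algorithm}

First discard every group with $|C_g|\le L_g$. Restricting $\rho$ to the other
groups preserves feasibility and does not increase its cost. If no group
remains, open nothing. Otherwise each group has a quota $q_g=|C_g|-L_g\ge1$.

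The algorithm runs a clock $t$ from $0$ and maintains a set $S$ of open
facilities, initially empty, with $d(j,\emptyset)=\infty$. Client $j$ is
\emph{reached} when $d(j,S)\le t$, and it then stays reached. Each client has a
\emph{bid} $a_j$, which equals $t$ until the client is \emph{frozen} and is
constant afterwards. Every client $j$, frozen or not, \emph{offers}
\[
\big(\min\{a_j,d(j,S)\}-d_{ij}\big)_+
\]
to facility $i$, where $(u)_+=\max\{u,0\}$. There are three kinds of events.
\begin{enumerate}
\item The offers to an unopened facility $i$ sum to $\lambda f_i$. Add $i$ to $S$.
\item An unfrozen client is reached. Freeze it.
\item For the first time, at least $q_g$ clients of $C_g$ are reached. Set
$\theta_g=t$ and freeze all clients of $C_g$.
\end{enumerate}
Events are processed one at a time, in any order, and the offers are recomputed
after each. When no event applies, the clock advances to the next one, or the
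process stops if all clients are frozen. We output $S$, and in each group $g$ we
serve the $q_g$ clients closest to $S$.

\subsection{Analysis}

\begin{proposition}\label{prop:run}
The algorithm runs in polynomial time, using $O(mn(m+n))$ arithmetic operations.
At every moment, the offers to each facility $i$ sum to at most $\lambda f_i$.
\end{proposition}

\begin{proof}
Offers start at zero and change continuously as the clock advances. No event
increases an offer. A facility opens when its offers reach $\lambda f_i$, and
all offers to it are zero from then on. This proves the second claim.

While some client is unfrozen, its bid grows, so another event must occur. There
are at most $m+2n$ events. Between events, the total offer to $i$ is a constant
plus $\sum_j(t-d_{ij})_+$, where the sum is over unfrozen clients. After sorting
the distances once, we can thus find the next event in $O(mn)$ operations. An
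event time is a distance or solves a linear equation with integer slope at most
$n$. So each event multiplies the common denominator of all numbers by at most
$n$, and bit lengths stay polynomial.
\end{proof}

From now on, $S$ and $a_j$ denote final values unless stated otherwise. For the
analysis, let the clock keep running after the algorithm stops, which changes no
offer. Let $t_j$ be the time at which $j$ is first reached. It is finite because
$S\ne\emptyset$. Then $\theta_g$ is the $q_g$-th smallest of the times $t_j$,
$j\in C_g$, and
\begin{equation}\label{eq:facts}
a_j=\min\{t_j,\theta_g\},\qquad d(j,S)\le t_j\qquad(j\in C_g).
\end{equation}
The bid of $j$ at time $t$ is $\min\{t,a_j\}$. We compare both our cost and the
LP cost with
\[
\Delta=\sum_{j\in C}a_j-\sum_g\ell_g\theta_g .
\]

\begin{lemma}\label{lem:cost}
The solution returned costs at most $\Delta$.
\end{lemma}

\begin{proof}
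Follow the quantity $\sum_j(a_j-\min\{a_j,d(j,S)\})$ during the run. It starts
at zero. It does not change while the clock advances, because unfrozen clients
are not reached. Opening $i$ increases it by the total offer to $i$, which is
$\lambda f_i$. Hence at the end
\[
\sum_{i\in S}f_i=\frac1\lambda\sum_{j\in C}\big(a_j-d(j,S)\big)_+ .
\]
Charge each client its term in this sum. It suffices to find $q_g$ clients in
each group $g$ whose connection costs, together with all charges in the group,
sum to at most $\sum_{j\in C_g}a_j-\ell_g\theta_g$.

Order $C_g$ by nondecreasing $t_j$, and serve the first $q_g-1$ clients. Each of
them has $d(j,S)\le t_j=a_j$. Since $\lambda\ge1$, its connection cost plus its
charge is at most $a_j$.

The other $L_g+1$ clients all have $a_j=\theta_g$. Serve the one closest to $S$,
and let $u$ be its distance. One of these clients has $t_j=\theta_g$, so
$u\le\theta_g$ by \eqref{eq:facts}. Each of them is charged at most
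$(\theta_g-u)/\lambda$. By \eqref{eq:lambda} and $L_g+1-\ell_g\ge1$, their
charges and this one connection sum to at most
\[
u+\frac{L_g+1}{\lambda}(\theta_g-u)
\le u+(L_g+1-\ell_g)(\theta_g-u)
\le(L_g+1)\theta_g-\ell_g\theta_g .
\]
Adding the two bounds proves the claim for group $g$.
\end{proof}

\begin{lemma}\label{lem:star}
For every facility $i$, we have $\sum_{j\in C}(a_j-2d_{ij})_+\le\lambda f_i$.
\end{lemma}

\begin{proof}
Write $d_j=d_{ij}$ and $J=\{j:a_j>2d_j\}$, and assume $J\ne\emptyset$. For
$j\in J$ we have $t_j\ge a_j>d_j$, so
\[
\kappa_j=\frac{a_j-d_j}{t_j-d_j}\in(0,1].
\]
For every $s\le t_j$,
\begin{equation}\label{eq:chord}
\big(\min\{a_j,s\}-d_j\big)_+\ge\kappa_j(s-d_j).
\end{equation}
For $s\le a_j$ this holds because $0<\kappa_j\le1$. For $s>a_j$ the left side
equals $\kappa_j(t_j-d_j)$.

Fix $k\in J$. Consider the moment at which the clock arrives at $t_k>0$, before
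any event at that time is processed, and let $S_k$ be the set then open. Client
$j\in J$ offers $(\min\{a_j,s\}-d_j)_+$ to $i$, where $s=\min\{t_k,d(j,S_k)\}$.
\begin{itemize}
\item If $t_j\ge t_k$, then $j$ was not reached at any earlier time. So
$d(j,S_k)\ge t_k$ and $s=t_k\le t_j$. In particular, $d(k,S_k)\ge t_k$.
\item If $t_j<t_k$, then $s\le d(j,S_k)\le t_j$. The triangle inequality gives
$d(j,S_k)\ge d(k,S_k)-d_k-d_j$, and so $s\ge t_k-d_k-d_j$.
\end{itemize}
In both cases \eqref{eq:chord} applies, and Proposition~\ref{prop:run} gives
\begin{equation}\label{eq:row}
\lambda f_i\ge\sum_{j\in J}\kappa_jb_{jk},\qquad\text{where}\quad
b_{jk}=\begin{cases}t_k-d_j&\text{if }t_j\ge t_k,\\
t_k-d_k-2d_j&\text{if }t_j<t_k.\end{cases}
\end{equation}
For all $j,k\in J$ we have $b_{jk}+b_{kj}\ge(t_j-2d_j)+(t_k-2d_k)$, with
equality when $t_j\neq t_k$. Multiply \eqref{eq:row} by $\kappa_k$ and sum over
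$k\in J$. With $W=\sum_{k\in J}\kappa_k>0$, we get
\[
W\lambda f_i\ge\frac12\sum_{j,k\in J}\kappa_j\kappa_k(b_{jk}+b_{kj})
\ge W\sum_{j\in J}\kappa_j(t_j-2d_j).
\]
Finally, $\kappa_j(t_j-2d_j)=a_j-d_j-\kappa_jd_j\ge a_j-2d_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The algorithm leaves at most $L_g$ outliers in group $g$. Let $\rho$ be
feasible. For $j\in C_g$, constraints \eqref{lp1} and \eqref{lp2} and the bound
$a_j\le\theta_g$ give
\[
a_j=\sum_ix_{ij}a_j+z_ja_j
\le\sum_iy_i(a_j-2d_{ij})_++2\sum_ix_{ij}d_{ij}+z_j\theta_g .
\]
Sum over all clients, and apply Lemma~\ref{lem:star} and \eqref{lp3}. This gives
$\Delta\le\lambda F(\rho)+2D(\rho)$, and Lemma~\ref{lem:cost} completes the
proof.
\end{proof}

\section{Sharper Bounds by LP Rounding}\label{sec:lp}

In this section we prove Theorem~\ref{thm:lp}. Fix a feasible
$\rho=\langle x,y,z\rangle$, and put
\[
\lambda=1+1/\eps,\qquad q_g=\big(|C_g|-\lceil(1+\eps)\ell_g\rceil\big)_+ .
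\]
Note that $\lambda/(\lambda-1)=1+\eps$. We must serve $q_g$ clients of each
group $g$. If all $q_g$ are zero we open nothing, so assume otherwise. We build
two solutions and return the cheaper one.

\subsection{Identifying the Outliers}

Let $\mu_j=\lambda(1-z_j)\in[0,\lambda]$, and call $j$ \emph{heavy} if
$\mu_j>1$. Let $H$ be the set of heavy clients. The algorithm of~\cite{DKR}
serves all of $H$. This can multiply the connection cost by nearly $\lambda$,
and it is often more than the quotas require. We count a heavy client only with
the weight
\[
w_j=\frac{\mu_j-1}{\lambda-1}=1-(1+\eps)z_j\in(0,1].
\]

\begin{lemma}\label{lem:select}
Each group $g$ has at least $q_g$ heavy clients. For any numbers $v_j\ge0$, the
$q_g$ smallest values $v_j$ with $j\in H\cap C_g$ sum to at most
$\sum_{j\in H\cap C_g}w_jv_j$.
\end{lemma}

\begin{proof}
Clients outside $H$ have $1-(1+\eps)z_j\le0$. So by \eqref{lp3},
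\[
\sum_{j\in H\cap C_g}w_j\ge\sum_{j\in C_g}\big(1-(1+\eps)z_j\big)
\ge|C_g|-(1+\eps)\ell_g .
\]
The weights in group $g$ therefore lie in $[0,1]$ and sum to at least $q_g$.
Among all such weight vectors, the weighted sum is minimized by putting weight
one on the $q_g$ smallest values.
\end{proof}

Represent facility $i$ by an interval of length $\lambda y_i$, and call length
\emph{mass}. A heavy client $j$ uses the initial part of mass $\lambda x_{ij}$
of this interval. Let $N_j$ be the union of these parts, which has mass $\mu_j$.
List $N_j$ by nondecreasing distance from $j$, and let $U_j$ be its first unit
of mass. For $s\in(0,\mu_j]$, let $r_j(s)$ be the least radius around $j$ that
contains at least $s$ mass of $N_j$. This is a nondecreasing, left-continuous
step function. Put
\[
R_j=r_j(1),\qquad A_j=\int_0^1r_j(s)\,ds,\qquad
T_j=\int_0^{\mu_j}r_j(s)\,ds=\lambda\sum_ix_{ij}d_{ij}.
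\]
Thus $R_j$ and $A_j$ are the largest and the average distance from $j$ to $U_j$,
and $\mu_jA_j\le T_j$. We split the connection cost of the heavy clients into
\[
P=\frac1\lambda\sum_{j\in H}\mu_jA_j,\qquad
Q=\frac1\lambda\sum_{j\in H}(T_j-\mu_jA_j).
\]
Then $P,Q\ge0$ and $P+Q\le D(\rho)$.

\subsection{Reduction to Facility Location}

The first solution uses the following result on ordinary facility location,
whose LP is \eqref{lp1}--\eqref{lp2} with $z=0$.

\begin{theorem}[{\cite[Theorem 4.1]{HMM}}]\label{thm:hmm}
Given a rational feasible LP solution for metric facility location, with opening
cost $F$ and connection cost $D$, a deterministic polynomial time algorithm
finds an integral solution of cost at most $F+(1+2/e)D$.
\end{theorem}

\begin{lemma}\label{lem:first}
In deterministic polynomial time we can meet all quotas at cost at most
$\lambda F(\rho)+(1+2/e)P$.
\end{lemma}

\begin{proof}
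In each group $g$, select the $q_g$ heavy clients with the smallest $A_j$. Open
each facility $i$ to the extent $\min\{1,\lambda y_i\}$, and assign each
selected client $j$ fractionally to $U_j$. This is a feasible LP solution for
facility location on the selected clients, with opening cost at most
$\lambda F(\rho)$. By Lemma~\ref{lem:select}, its connection cost is at most
$\sum_{j\in H}w_jA_j$. This is at most $P$, since $w_j\le1-z_j=\mu_j/\lambda$.
Now apply Theorem~\ref{thm:hmm}.
\end{proof}

\subsection{Clustered Rounding}\label{sec:bundle}

Cut the intervals at the endpoints of all the sets $N_j$ and $U_j$. This gives
$O(mn)$ \emph{pieces} of positive mass, and each $N_j$ and $U_j$ is a union of
pieces. The second solution is obtained as follows.
\begin{enumerate}
\item Scan $H$ by nondecreasing $R_j+A_j$. Make $j$ a \emph{center} if $U_j$
shares no piece with $U_k$ for any earlier center $k$.
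\item For each center $k$, choose exactly one piece of $U_k$, each with
probability equal to its mass.
\item Choose each piece outside these sets with probability equal to the minimum
of $1$ and its mass.
\item Open the set $S$ of facilities that have a chosen piece.
\end{enumerate}
All choices are independent. The expected opening cost is at most
$\lambda F(\rho)$. Since $1-u\le e^{-u}$, a set of pieces of total mass $u$
contains no chosen piece with probability at most $e^{-u}$.

In the next two lemmas we fix $j\in H$ and drop its index from $\mu,r,R,A$ and
$T$. Define
\[
G=\int_1^\mu(r(s)-R)\,ds,\qquad b=2R+A+G,\qquad
B=\int_0^\mu r(s)e^{-s}\,ds+e^{-\mu}b .
\]

\begin{lemma}\label{lem:backup}
$\E[d(j,S)]\le B$.
\end{lemma}

\begin{proof}
There is a center $k$, possibly $j$ itself, such that $U_k$ and $U_j$ share a
piece and $R_k+A_k\le R+A$. In particular, $d_{jk}\le R+R_k$. Let $N$ consist of
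the pieces of $N_j$ within distance $b$ of $j$, and let $\sigma$ be the mass of
$U_k\cap N$.

Suppose $\sigma<1$. We claim that the average distance from $j$ to
$U_k\setminus N$, weighted by mass, is at most $R+G+R_k+A_k\le b$. If
$d_{jk}\le R+G+A_k$, every piece of $U_k$ is within this distance. Suppose
instead that $d_{jk}>R+G+A_k$. The integral of $d(j,\cdot)$ over $U_k\cap N$ is
at most $\sigma R+G$. By the triangle inequality, the integral of $d(k,\cdot)$
over the same set is at least
\[
\sigma d_{jk}-\sigma R-G\ge\sigma(A_k+G)-G .
\]
Its integral over $U_k$ is $A_k$, so its integral over $U_k\setminus N$ is at
most $(1-\sigma)(A_k+G)$. The average distance from $j$ to $U_k\setminus N$ is
therefore at most $d_{jk}+A_k+G\le R+R_k+A_k+G$, as claimed.

Let $Z$ be the distance from $j$ to the nearest chosen piece of $N$, or $b$ if
there is none. If $\sigma=1$, some piece of $N$ is always chosen. Otherwise,
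given that no piece of $N$ is chosen, the piece chosen in $U_k$ is distributed
over $U_k\setminus N$ in proportion to mass. In both cases
$\E[d(j,S)]\le\E[Z]$.

Let $M(\tau)$ be the mass of $N_j$ within distance $\tau$ of $j$. We have
$Z\le b$, and $\Pr[Z>\tau]\le e^{-M(\tau)}$ for $0\le\tau<b$. Let $\xi$ be
exponentially distributed with mean one. Put $Z'=r(\xi)$ if $\xi\le\mu$, and
$Z'=b$ otherwise. For $0\le\tau<b$ we have
$\Pr[Z'>\tau]=\Pr[\xi>M(\tau)]=e^{-M(\tau)}$. Hence $\E[Z]\le\E[Z']=B$.
\end{proof}

The bound $B$ involves the largest distance $R$, which can far exceed $T$ when
$\mu$ is close to one. In that case, however, the weight $w_j$ is small. The
next lemma makes this precise.

\begin{lemma}\label{lem:profile}
Let $h(u)=(1-1/u)(1+2e^{-u})$. Then
\[
(\mu-1)B\le h(\lambda)\,\mu A+\frac2e\,(T-\mu A).
\]
\end{lemma}

\begin{proof}
The derivative $h'(u)$ has the sign of $\psi(u)=e^u+2-2u(u-1)$. On $[1,2]$ we
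have $\psi(u)\ge e+2-4>0$. On $[2,\infty)$ the function $\psi$ is convex, with
$\psi(2)>0$ and $\psi'(2)=e^2-6>0$. So $h$ is increasing on $[1,\infty)$, and it
suffices to prove the inequality with $h(\mu)$ in place of $h(\lambda)$.

For fixed $\mu$, both sides are linear in the function $r$. Moreover, $r$ is a
nonnegative combination of indicator functions of intervals $(p,\mu]$ with
$0\le p<\mu$. So we may assume that $r$ is one such indicator.

If $p<1$, then $R=1$, $A=1-p$, $G=0$ and $T-\mu A=p(\mu-1)$. By convexity in $p$,
\[
B=e^{-p}+(2-p)e^{-\mu}\le(1-p)(1+2e^{-\mu})+p\,(e^{-1}+e^{-\mu}).
\]
Multiplying by $\mu-1$ and using $e^{-\mu}\le e^{-1}$ gives the claim.

If $p\ge1$, then $R=A=0$ and $G=T=\mu-p$, so
$B=e^{-p}-e^{-\mu}+(\mu-p)e^{-\mu}$. Convexity gives
$(\mu-1)(e^{-p}-e^{-\mu})\le(\mu-p)(e^{-1}-e^{-\mu})$. Hence
\[
(\mu-1)B\le(\mu-p)\big(e^{-1}+(\mu-2)e^{-\mu}\big)\le\frac2e\,T,
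\]
because $(\mu-2)e^{-\mu}\le e^{-3}$.
\end{proof}

\begin{lemma}\label{lem:second}
In deterministic polynomial time we can meet all quotas at cost at most
\[
\lambda F(\rho)+(1+2e^{-\lambda})P+\frac{2(1+\eps)}{e}\,Q .
\]
\end{lemma}

\begin{proof}
Let $\Phi=\sum_{i\in S}f_i+\sum_{j\in H}w_j\,d(j,S)$. By
Lemma~\ref{lem:select}, opening $S$ and serving the $q_g$ closest clients of
each group costs at most $\Phi$. By Lemmas~\ref{lem:backup}
and~\ref{lem:profile},
\[
\E[\Phi]\le\lambda F(\rho)+\frac{\lambda}{\lambda-1}
\Big(h(\lambda)P+\frac2e\,Q\Big),
\]
which equals the stated bound. After any of the independent choices have been
fixed, the probability that a given set of facilities stays closed is an
explicit product. So the conditional expectation of $\Phi$ can be computed
exactly in polynomial time. Fixing the choices one at a time without increasing
it gives an outcome with $\Phi\le\E[\Phi]$.
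\end{proof}

\subsection{Combining the Two Solutions}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
(a) By Lemma~\ref{lem:second} and $P+Q\le D(\rho)$, it suffices that
$2(1+\eps)/e\le1+2e^{-\lambda}$. This is equivalent to
$\eps-e^{-1/\eps}\le e/2-1$. The left side is increasing, since its derivative
is at least $1-4/e^2$. At $\eps=0.48$ it is less than $0.356$, while
$e/2-1>0.359$.

(b) Put $u=\lambda-1=1/\eps$. If $u\ge2/e$, Lemma~\ref{lem:first} suffices.
Suppose $0.523\le u<2/e$. Average the bounds of Lemmas~\ref{lem:second}
and~\ref{lem:first} with weights $eu/2$ and $1-eu/2$, respectively. The cheaper
solution then costs at most
\[
\lambda F(\rho)+\Big(1+\frac2e-u(1-e^{-u})\Big)P+\lambda Q .
\]
The coefficient of $P$ is at most $\lambda=1+u$ exactly when
$u(2-e^{-u})\ge2/e$. The left side is increasing in $u$, and at $u=0.523$ it
exceeds $0.7359>2/e$. So the cost is at most $\lambda(F(\rho)+D(\rho))$.
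Finally, if $u<0.523$, we run the algorithm with the smaller parameter $1/0.523$
in place of $\eps$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AEPR} M.~Almanza, A.~Epasto, A.~Panconesi and G.~Re. $k$-Clustering with
fair outliers. \emph{WSDM}, 2022.
\bibitem{BCK} T.~Bajpai, C.~Chekuri and P.~Kulkarni. Covering a few submodular
constraints and applications. arXiv:2507.09879, 2025.
\bibitem{BK} N.~Bansal and S.~Khot. Inapproximability of hypergraph vertex cover
and applications to scheduling problems. \emph{ICALP}, 2010.
\bibitem{BA} J.~Byrka and K.~Aardal. An optimal bifactor approximation algorithm
for the metric uncapacitated facility location problem. \emph{SIAM J. Comput.}
39(6), 2010.
\bibitem{BL} J.~Byrka and M.~Lewandowski. Concave connection cost facility
location and the star inventory routing problem. arXiv:1912.00770, 2019.
\bibitem{CF} O.~Candogan and Y.~Feng. Facility location with customer mobility:
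greedy algorithm with optimal approximation. arXiv:2301.06246.
\bibitem{CKMN} M.~Charikar, S.~Khuller, D.~M.~Mount and G.~Narasimhan. Algorithms
for facility location problems with outliers. \emph{SODA}, 2001.
\bibitem{CS} F.~A.~Chudak and D.~B.~Shmoys. Improved approximation algorithms for
the uncapacitated facility location problem. \emph{SIAM J. Comput.} 33(1), 2003.
\bibitem{DKR} R.~Dabas, S.~Khuller and E.~Rivkin. Facility location and
$k$-median with fair outliers. arXiv:2508.02572, 2025. Conference version:
Serving clients fairly: on facility location and $k$-median with fair outliers,
\emph{FORC}, 2026.
\bibitem{DGKR} I.~Dinur, V.~Guruswami, S.~Khot and O.~Regev. A new multilayered
PCP and the hardness of hypergraph vertex cover. \emph{SIAM J. Comput.} 34(5),
2005.
\bibitem{GK} S.~Guha and S.~Khuller. Greedy strikes back: improved facility
location algorithms. \emph{J. Algorithms} 31(1), 1999.
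\bibitem{HMM} M.~Hajiaghayi, M.~Mahdian and V.~Mirrokni. Metric facility location
at the approximation threshold. arXiv:2611.35229, 2026.
\bibitem{IV} T.~Inamdar and K.~Varadarajan. On the partition set cover problem.
arXiv:1809.06506, 2018.
\bibitem{JMMSV} K.~Jain, M.~Mahdian, E.~Markakis, A.~Saberi and V.~V.~Vazirani.
Greedy facility location algorithms analyzed using dual fitting with
factor-revealing LP. \emph{J. ACM} 50(6), 2003.
\bibitem{JMS} K.~Jain, M.~Mahdian and A.~Saberi. A new greedy approach for
facility location problems. \emph{STOC}, 2002.
\bibitem{Li} S.~Li. A 1.488 approximation algorithm for the uncapacitated
facility location problem. \emph{ICALP}, 2011.
\bibitem{Luo} H.~Luo. Exact-quota facility location: a transfer framework and
three approximation guarantees. arXiv:2611.18262, 2026.
\bibitem{OAI} OpenAI. The approximation threshold for metric $k$-median.
Preprint, github.com/openai/math, 2026.
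\bibitem{UG} OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math,
2026.
\end{thebibliography}

\appendix
\section{Lower Bounds}\label{sec:lb}

We first show that Theorem~\ref{thm:general} has the right opening factor for
every pair of an original and an enlarged budget.

\begin{theorem}\label{thm:pair}
Assume the Unique Games Conjecture. Fix integers $L\ge\ell\ge1$ and $\delta>0$.
On instances in which every group has budget $\ell$, it is NP-hard to find a
solution with at most $L$ outliers per group and cost at most
$\big(\frac{L+1}{L+1-\ell}-\delta\big)\OPT$.
\end{theorem}

We reduce from vertex cover in almost $K$-partite hypergraphs.

\begin{theorem}[Bansal and Khot~\cite{BK}]\label{thm:bk}
Assume the Unique Games Conjecture. For every integer $K\ge2$ and every
$\eta>0$, it is NP-hard to distinguish the following two cases for a $K$-uniform
hypergraph with vertex set $V$.
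\begin{itemize}
\item \emph{Yes:} there are disjoint sets $V_1,\dots,V_K\subseteq V$, each of
size at least $(1-\eta)|V|/K$, such that every edge has at most one vertex in
each of them.
\item \emph{No:} every vertex cover has size at least $(1-\eta)|V|$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Take a hypergraph with $K=L+1$. Put a facility of unit cost at each vertex, and
let distinct vertices be at distance $|V|$. For each edge, create a group with
budget $\ell$ that has one client at each vertex of the edge.

In the Yes case, open the facilities outside $V_1\cup\dots\cup V_\ell$. At most
$\ell$ clients of each group lie at closed facilities, and we discard them. All
other clients are served at distance zero. Hence
\[
\OPT\le\Big(1-\frac{\ell(1-\eta)}{K}\Big)|V|
\le\Big(\frac{K-\ell}{K}+\eta\Big)|V|.
\]
A solution with at most $L=K-1$ outliers per group serves a client of every
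group. So it either pays $|V|$ for some connection or opens a vertex cover. In
the No case it therefore costs at least $(1-\eta)|V|$. The ratio of these two
bounds tends to $K/(K-\ell)$ as $\eta\to0$. For small enough $\eta$, a solution
as in the theorem would distinguish the two cases.
\end{proof}

Taking $L=\ell$ shows that the factor $1+\max_g\ell_g$ without violation is
optimal for every fixed $\max_g\ell_g\ge1$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $L=\lceil(1+\eps)\ell\rceil$. Then $(L+1)/(L+1-\ell)$ tends to $1+1/\eps$ as
$\ell\to\infty$. Choose a constant $\ell$ for which this ratio exceeds
$1+1/\eps-\delta/2$, and apply Theorem~\ref{thm:pair} with $\delta/2$.
\end{proof}

\begin{proposition}
Fix $0<\eps<1/2$ and $\delta>0$. It is NP-hard to find a solution of cost at
most $(\lceil1/\eps\rceil-1-\delta)\OPT$ with at most $(1+\eps)\ell_g$ outliers
in each group $g$.
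\end{proposition}

\begin{proof}
Apply the same construction to an arbitrary $K$-uniform hypergraph, with
$K=\lceil1/\eps\rceil\ge3$ and $\ell=K-1$. Then $\OPT$ is at most the size of a
minimum vertex cover. Since $(1+\eps)(K-1)<K$, a solution within the enlarged
budgets serves a client of every group. As above, it yields a vertex cover whose
size is at most its cost: either its open set or $V$ itself. For every $K\ge3$,
vertex cover in $K$-uniform hypergraphs is NP-hard to approximate within
$K-1-\delta$~\cite{DGKR}.
\end{proof}

\end{document}
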